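\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[Polygons with the smallest deficits]{\bf Polygons with the smallest deficits: the sharp bound for normed planes and a characterization of ellipses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-column case of the Goreinov--Tyrtyshnikov--Zamarashkin hypothesis says that every Euclidean planar $n$-gon of perimeter $2$ has two sides whose deficit in the triangle inequality is at least $2/n$. We prove that the sharp bound valid in all normed planes is $2/(2n-3)$, and find its equality cases for $n\ge4$. We also show that the bound $2/n$ characterizes ellipses: if lengths are measured by the support function of any other planar convex body, symmetric or not, it fails by a constant factor for all large $n$. For a non-Euclidean norm it fails already for quadrilaterals, and the asymptotic loss is at least proportional to $D-1$, where $D$ is the Banach--Mazur distance to the Euclidean plane.
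\end{abstract}

\maketitle

\section{Introduction}

Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ1997} conjectured that every real $n\times k$ matrix with orthonormal columns has a $k\times k$ submatrix whose inverse has spectral norm at most $\sqrt n$. Sengupta and Pautov \cite{SP2026} proved this for $k=2$, and Nesterenko \cite{N2026} found all the equality cases. Squaring the rows as complex numbers turns these results into a statement about polygons \cite{N2024,N2026}. If $n\ge3$ vectors $w_1,\ldots,w_n\in\mathbb R^2$ have zero sum and total Euclidean length $2$, then
\begin{equation}\label{eucl}
\max_{i\ne j}\,\bigl(|w_i|+|w_j|-|w_i+w_j|\bigr)\ge\frac2n .
\end{equation}
Equality holds exactly when the vectors form three clusters of equal vectors, a cluster of size $p$ consisting of vectors of length $\frac1{2n}+\frac1{2p}$.

A weighted version of the two-column theorem is due to Sun \cite{S2026}, and an asymptotically tight analogue of \eqref{eucl} in $\mathbb R^3$ is due to Nesterenko \cite{N2026c}. All these results concern the Euclidean length, although \eqref{eucl} makes sense for any norm. In this paper, we determine how much of the inequality survives in an arbitrary normed plane, and show that the Euclidean plane is the only one in which all of it does.

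Let $K\subset\mathbb R^2$ be a compact convex set with non-empty interior, and let
\begin{equation*}
h(w)=\max_{f\in K}\,(f,w),\qquad d(u,v)=h(u)+h(v)-h(u+v).
\end{equation*}
We call $d(u,v)\ge0$ the \emph{deficit} of the pair $u,v$. Norms are the functions $h$ with $K=-K$, and for them we write $h(w)=\|w\|$. The Euclidean length is always denoted by $|w|$. An \emph{$n$-gon} is a family of vectors $w_1,\ldots,w_n$ with zero sum, and its \emph{perimeter} is $\sum_i h(w_i)$. For $n\ge3$ put
\begin{equation*}
\delta_n=\min\Bigl\{\max_{i\ne j}d(w_i,w_j):\ \sum_i w_i=0,\ \sum_i h(w_i)=2\Bigr\}.
\end{equation*}
Translating $K$ changes neither deficits nor perimeters, and a linear change of $K$ amounts to a linear change of the polygon. Thus $\delta_n$ is an affine invariant of $K$, and $\delta_n=2/n$ for every ellipse.

\begin{proposition}\label{pr1}
For every norm on $\mathbb R^2$ and every $n\ge3$,
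\begin{equation*}
\delta_n\ge\frac{2}{2n-3}.
\end{equation*}
For each $n$ the bound is attained by some norm. For $n\ge4$, an $n$-gon of perimeter $2$ attains it if and only if its sides are two vectors $y,z$ and $n-2$ copies of $x=-(y+z)/(n-2)$, where
\begin{equation}\label{crit}
\|x\|=\frac2{2n-3},\qquad \|y\|=\|z\|=\frac{\|y-z\|}2=\frac{n-1}{2n-3}.
\end{equation}
Such a polygon exists if and only if the unit circle of the norm contains a segment of length $2(n-2)/(n-1)$.
\end{proposition}

In the matrix language, the deficit $2/(2n-3)$ corresponds to the classical maximal-volume estimate $\sqrt{k(n-k)+1}$ of \cite{GTZ1997} with $k=2$. So the classical estimate holds in every normed plane and is optimal in that generality. The next statement shows that its full improvement to $\sqrt n$ is special to ellipses, even if non-symmetric bodies are allowed.

\begin{proposition}\label{pr2}
For every planar convex body $K$ the limit
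\begin{equation*}
\gamma=\lim_{n\to\infty}\frac{n\delta_n}2
\end{equation*}
exists and $\gamma\le1$. Equality holds if and only if $K$ is an ellipse.
\end{proposition}

The proof rests on the equality cases found in \cite{N2026}. Once the cluster proportions are allowed to be real, there are so many of them that the pairwise sums of the three vectors can be given any three distinct directions. We direct these sums at points where $K$ touches its minimal circumscribed ellipse.

For norms we can say more. Let $D$ be the Banach--Mazur distance to the Euclidean plane, that is, the least number such that $|Tw|/D\le\|w\|\le|Tw|$ for some linear map $T$ and all $w$.

\begin{proposition}\label{pr3}
There is an absolute constant $c>0$ such that for every norm on $\mathbb R^2$
\begin{enumerate}
\item[1)] $\gamma\ge1/2$, with equality if and only if the unit ball is a parallelogram;
\item[2)] $\gamma\le1-c\,(D-1)$;
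\item[3)] if $D>1$, then $\delta_n<2/n$ for every $n$ divisible by $4$.
\end{enumerate}
The linear order in 2) is optimal as $D\to1$.
\end{proposition}

Part 3) is deduced from the solution by Alonso and Ben\'itez \cite{AB1988} of a problem of Nordlander \cite{No1960} on the modulus of convexity. It has the following consequence.

\begin{corollary}\label{co}
In a real normed space of dimension at least $2$, the analogue of \eqref{eucl} holds for all quadrilaterals if and only if the space is isometric to the Euclidean plane.
\end{corollary}

Triangles would not suffice here, since in any normed space the three deficits of a triangle add up to its perimeter. For a fixed non-Euclidean norm, our results show that \eqref{eucl} fails for all multiples of $4$ and for all large $n$. We do not decide whether it fails for the finitely many remaining $n\ge5$.

Proposition \ref{pr1} needs both the symmetry and the dimension $2$. If $K$ is a triangle, then $h$ is linear on the cone spanned by any two of its outer normals, so a polygon with sides along the three normals has only zero deficits. The same is true, in the maximum norm on $\mathbb R^3$, for the quadrilateral
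\begin{equation}\label{tetra}
(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).
\end{equation}

\section{Proof of Proposition \ref{pr1}}

We start with a lemma about polygons on a line. For real $s,t$ put $d_0(s,t)=|s|+|t|-|s+t|$. This equals $2\min(|s|,|t|)$ if $st<0$, and $0$ otherwise.

\begin{lemma}\label{line}
Let $a,b,c_1,\ldots,c_m$ be real numbers with zero sum such that $|c_i|\le|a|+|b|$ for all $i$. Then
\begin{equation}\label{one}
|a|+|b|+\sum_i|c_i|\le d_0(a,b)+\sum_i\bigl(d_0(a,c_i)+d_0(b,c_i)\bigr).
\end{equation}
Suppose that equality holds and $a\ge|b|>0$. Then either some $c_i$ equals $-(a+|b|)$, or $b<0$ and no $c_i$ is positive.
\end{lemma}

\textbf{Proof.} Exchanging $a$ with $b$ and changing all the signs if necessary, we may assume that $a\ge|b|$. Half of the left-hand side of \eqref{one} is the sum of the absolute values of the negative terms.

\textbf{Case A.} Let $b\ge0$. Since $|c_i|\le a+b$, each negative $c_i$ satisfies
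\begin{equation*}
|c_i|\le\min(|c_i|,a)+\min(|c_i|,b).
\end{equation*}
Summation gives \eqref{one}. If $b>0$, then a negative $c_i$ exists, and its inequality is strict unless $|c_i|=a+b$.

\textbf{Case B.} Let $b<0$. The right-hand side of \eqref{one} minus the left-hand side equals $2(G-H)$, where
\begin{equation*}
G=\sum_{c_i>0}\min(c_i,|b|),\qquad H=\sum_{c_i<-a}(|c_i|-a).
\end{equation*}
Let $l$ be the number of terms $c_i<-a$, and $l'$ the number of terms $c_i>|b|$.

If $l=0$, then $G\ge0=H$, with equality only if no $c_i$ is positive. If $1\le l\le l'$, then $G\ge l|b|\ge H$, and equality forces some $c_i$ to equal $-(a+|b|)$. Finally, let $l'<l$. Since the sum of all the numbers is zero,
\begin{equation*}
\sum_{c_i>0}c_i=|b|-a+\sum_{c_i<0}|c_i|\ge|b|+H+(l-1)a .
\end{equation*}
Truncation at $|b|$ decreases $l'$ of the positive terms, each by at most $a$. Hence $G\ge|b|+H>H$. \qed

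\medskip

Every centrally symmetric planar convex body is a zonoid (see \cite{Bo1969}). In other words, every norm on $\mathbb R^2$ has the form
\begin{equation*}
\|w\|=\int|(\xi,w)|\,d\nu(\xi)
\end{equation*}
for a finite even nonnegative measure $\nu$ on the Euclidean unit circle.

Consider an $n$-gon with $n\ge2$, perimeter $L$ and largest deficit $\delta$. If its sides are collinear, then the deficits of a longest side with the other sides add up to $L$. Hence $L\le(n-1)\delta\le(2n-3)\delta$.

Otherwise we use the maximal-volume principle of \cite{GTZ1997}, applied to the sides themselves. Call a pair of sides $y,z$ \emph{maximal} if $|\det(y,z)|$ is largest possible. By Cramer's rule, each of the other $n-2$ sides has the form
\begin{equation}\label{cramer}
w=\alpha y+\beta z,\qquad|\alpha|\le1,\quad|\beta|\le1 .
\end{equation}
So Lemma \ref{line} applies to the numbers $(\xi,y)$, $(\xi,z)$, $(\xi,w)$ for every $\xi$. Integrating against $\nu$, we get
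\begin{equation}\label{book}
L\le d(y,z)+\sum_w\bigl(d(y,w)+d(z,w)\bigr)\le(2n-3)\delta,
\end{equation}
which is the required bound. For $n=3$ it is attained by a Euclidean equilateral triangle.

We turn to the equality case. Let $n\ge4$, $L=2$ and $\delta=2/(2n-3)$. The sides are then not collinear. For every maximal pair, all the deficits in \eqref{book} equal $\delta$, and by continuity \eqref{one} is an equality for every $\xi\in\operatorname{supp}\nu$.

No three sides have zero sum. Otherwise we could apply the bound separately to these sides and to the remaining ones, and obtain $L\le3\delta+\max(2n-9,0)\,\delta<(2n-3)\delta$.

It follows that for every maximal pair
\begin{equation}\label{opp}
(\xi,y)(\xi,z)\le0\quad\text{for all }\xi\in\operatorname{supp}\nu .
\end{equation}
Indeed, if the product were positive, Lemma \ref{line} would give a side $w$ with $(\xi,w)=-(\xi,y)-(\xi,z)$, and \eqref{cramer} would force $w=-y-z$.

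Next, for $\xi\in\operatorname{supp}\nu$ and each of the other sides $w$,
\begin{equation}\label{neg}
(\xi,y)\ge-(\xi,z)>0\quad\Longrightarrow\quad(\xi,w)\le0 .
\end{equation}
If this failed, Lemma \ref{line} and \eqref{cramer} would show that $z-y$ is a side. But then $z-y,\,z$ would be a maximal pair on which $\xi$ takes two negative values, contrary to \eqref{opp}.

Fix a maximal pair. Since $d(y,z)>0$, we can name its members so that $(\xi_0,y)\ge-(\xi_0,z)>0$ for some $\xi_0\in\operatorname{supp}\nu$. Let $w=\alpha y+\beta z$ be another side. Since $d(z,w)>0$, there is $\xi_1\in\operatorname{supp}\nu$ with $(\xi_1,z)<0<(\xi_1,w)$. Put $\lambda_i=(\xi_i,y)/|(\xi_i,z)|$. By \eqref{opp} and \eqref{neg},
\begin{equation*}
0\le\lambda_1<1\le\lambda_0,\qquad\alpha\lambda_0\le\beta<\alpha\lambda_1 .
\end{equation*}
Hence $\alpha<0$ and $\beta<0$.

By \eqref{opp}, the measure $\nu$ is concentrated on the two disjoint arcs $\pm\Omega$, where $\Omega=\{\xi:(\xi,y)\ge0\ge(\xi,z)\}$. Define the linear functional
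\begin{equation*}
F(v)=2\int_\Omega(\xi,v)\,d\nu(\xi).
\end{equation*}
It satisfies $F(y)=\|y\|$, $F(z)=-\|z\|$ and $F(y-z)=\|y-z\|$. Since $\alpha,\beta\in[-1,0)$, we have $-(\xi,y)\le(\xi,w)\le|(\xi,z)|$ on $\Omega$. Therefore
\begin{equation*}
d(y,w)=\|w\|-F(w),\qquad d(z,w)=\|w\|+F(w).
\end{equation*}
Both deficits equal $\delta$, so $F(w)=0$ and $\|w\|=\delta$. Together with $\alpha<0$, these conditions determine $w$. Thus all the other sides equal $x=-(y+z)/(n-2)$. Now $F(x)=0$ gives $\|y\|=\|z\|=\|y-z\|/2$, and $d(y,z)=\delta$ gives $2\|y\|=(n-1)\delta$. This is \eqref{crit}.

Conversely, assume \eqref{crit}. The perimeter is $2$, and the norm is constant on the segment $[y,-z]$. This segment contains $x+y$ and $-(x+z)$, so $d(x,y)=d(x,z)=\|x\|$. Also $d(y,z)=2\|y\|-(n-2)\|x\|=\|x\|$ and $d(x,x)=0$. Hence the bound is attained.

Finally, dividing $[y,-z]$ by $\|y\|$ gives a segment of length $2(n-2)/(n-1)$ in the unit circle of the norm, and any such segment gives a pair $y,z$ satisfying \eqref{crit}. If the unit ball is a parallelogram, its sides have length $2$, so the bound is attained for every $n\ge4$. \qed

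\section{Proof of Proposition \ref{pr2}}

It is convenient to work with real weights, as is done for matrices in \cite{S2026}.

\begin{lemma}\label{weights}
The limit $\gamma$ exists. If $t_1,\ldots,t_m>0$, $m\ge3$, and $\sum_it_ix_i=0$, then
\begin{equation}\label{wt}
\gamma\sum_it_ih(x_i)\le\Bigl(\sum_it_i\Bigr)\max_{i\ne j}d(x_i,x_j).
\end{equation}
\end{lemma}

\textbf{Proof.} We may assume that $\sum_it_i=1$ and that not all $x_i$ vanish. Choose positive integers $n_i$ with sum $n$ and $n_i/n\to t_i$, and take $n_i$ copies of each vector $t_ix_i/n_i$. This $n$-gon has perimeter $\sum_it_ih(x_i)$. Its largest deficit, multiplied by $n$, tends to $\max_{i\ne j}d(x_i,x_j)$. This proves \eqref{wt} with $\limsup n\delta_n/2$ in place of $\gamma$. Applying it to an optimal $m$-gon with unit weights, we get $\limsup n\delta_n\le m\delta_m$ for every $m$. So the limit exists. \qed

\medskip

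From now on, $i,j,k$ denote the indices $1,2,3$ in an arbitrary order. If the weights in the next lemma are $p/n$, $q/n$, $r/n$, then the vectors $2x_i/n$ are those of the equality criterion in \cite{N2026}.

\begin{lemma}\label{triple}
For any distinct Euclidean unit vectors $f_1,f_2,f_3\in\mathbb R^2$ there are vectors $x_1,x_2,x_3$ and positive weights $t_i=1/a_i$ such that
\begin{equation}\label{tr1}
\sum_it_i=1,\quad\sum_it_ix_i=0,\quad|x_i|=\frac{a_i+1}4,\quad x_i+x_j=\frac{a_i+a_j-2}4\,f_k .
\end{equation}
Moreover,
\begin{equation}\label{tr2}
|x_i|-(f_k,x_i)=\frac{a_j-1}{a_i+a_j-2},
\end{equation}
and $x_k/|x_k|$ lies in the open arc with endpoints $f_i,f_j$ that does not contain $f_k$.
\end{lemma}

\textbf{Proof.} Put $s_k=|f_i-f_j|/2$, so that $(f_i,f_j)=1-2s_k^2$. For $\Pi>0$, let $R_k$ be the positive root of
\begin{equation}\label{root}
R_k(R_k+1)=\Pi s_k^2 .
\end{equation}
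The product $R_1R_2R_3$ has order $\Pi^3$ as $\Pi\to0$ and order $\Pi^{3/2}$ as $\Pi\to\infty$. Hence we can choose $\Pi$ so that $R_1R_2R_3=\Pi$. Then
\begin{equation}\label{RR}
R_iR_js_k^2=R_k+1,\qquad(R_if_i,R_jf_j)=R_iR_j-2R_k-2 .
\end{equation}
Define
\begin{equation*}
x_k=\tfrac14(R_if_i+R_jf_j-R_kf_k),\qquad a_k=R_i+R_j-R_k+1 .
\end{equation*}
We have $a_i+a_j=2R_k+2>2$, and the last formula in \eqref{tr1} holds. Expanding $|x_i|^2$ by \eqref{RR} and then using the value of $|x_i+x_j|^2$, we find
\begin{equation}\label{gram}
16|x_i|^2=(a_i+1)^2,\qquad16(x_i,x_j)=a_ia_j-3a_i-3a_j+1 .
\end{equation}

Take a nontrivial linear relation $\sum_it_ix_i=0$, and put $T=\sum_it_i$ and $U=\sum_ia_it_i$. Its scalar product with $16x_i$ is
\begin{equation*}
a_i(U-3T)-3U+T+8a_it_i=0 .
\end{equation*}
Summing over $i$ gives $(a_1+a_2+a_3-1)(U-3T)=0$. The first factor is positive, so $U=3T$ and $a_it_i=T$ for all $i$.

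At most one $a_i$ vanishes, so $T=0$ would force two of the $t_i$, and then all three, to vanish. We can therefore take $T=1$, and $t_i=1/a_i$. If $a_k<0$, then $a_i,a_j>2$ and $T<1$, which is impossible. Thus all the weights are positive, all $a_i>1$, and \eqref{tr1} is proved.

Substituting $f_k=4(x_i+x_j)/(a_i+a_j-2)$ and using \eqref{gram}, we obtain \eqref{tr2} and also
\begin{equation*}
|x_k|-(f_k,x_k)=\frac{a_1+a_2+a_3-1}{a_i+a_j-2}>1 .
\end{equation*}
The quantities in \eqref{tr2} are less than $1$, so $x_k$ makes a larger angle with $f_k$ than with $f_i$ or $f_j$. Further, $x_1,x_2,x_3$ span the plane and satisfy a linear relation with positive coefficients. Hence $x_i$ and $x_j$ lie strictly on opposite sides of the line $\mathbb Rx_k$. So do $x_i+x_k$ and $x_j+x_k$, and therefore $f_j$ and $f_i$. These two facts give the last assertion. \qed

\medskip

We now test an arbitrary body on these Euclidean triples.

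\begin{lemma}\label{comp}
Suppose that the vectors $f_1,f_2,f_3$ of Lemma \ref{triple} belong to $K$, and put $\varepsilon_i=|x_i|-h(x_i)$. Then
\begin{equation}\label{cmp}
\sum_it_i\min_{j\ne i}\Bigl(\frac{a_i-1}{a_j-1}\,\varepsilon_i\Bigr)\le(1-\gamma)\sum_it_ih(x_i).
\end{equation}
\end{lemma}

\textbf{Proof.} Denote the right-hand side of \eqref{tr2} by $\alpha_{ij}$, so that $\alpha_{ij}>0$ and $\alpha_{ij}+\alpha_{ji}=1$. Put $\theta_i=\max_{j\ne i}(1-\varepsilon_i/\alpha_{ij})$. Since $f_k\in K$,
\begin{equation*}
0\le h(x_i)-(f_k,x_i)=\alpha_{ij}-\varepsilon_i\le\theta_i\alpha_{ij}.
\end{equation*}
In particular, $\theta_i\ge0$. Take any $\tau_i>\theta_i$ and put $y_i=x_i/\tau_i$. Then
\begin{equation*}
d(y_i,y_j)\le h(y_i)+h(y_j)-(f_k,y_i+y_j)\le\alpha_{ij}+\alpha_{ji}=1 .
\end{equation*}
Apply Lemma \ref{weights} to the vectors $y_i$ with the weights $t_i\tau_i$, and let $\tau_i\to\theta_i$. This gives $\gamma\sum_it_ih(x_i)\le\sum_it_i\theta_i$.

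By \eqref{tr1}, $\sum_it_i|x_i|=1$, and so $\sum_it_ih(x_i)=\sum_it_i(1-\varepsilon_i)$. Hence the right-hand side of \eqref{cmp} is at least $\sum_it_i(1-\varepsilon_i-\theta_i)$. This sum equals the left-hand side, because $1/\alpha_{ij}-1=(a_i-1)/(a_j-1)$. \qed

\medskip

If $K$ is an ellipse, then $\gamma=1$ by \cite{SP2026,N2026}. Let $K$ be any other body. After an affine change, the ellipse of minimal area containing $K$ is the Euclidean unit disc. Let $S$ be the set of points of $K$ on the unit circle. By John's theorem \cite{J1948}, there are finitely many $g_l\in S$ and $\mu_l>0$ with
\begin{equation}\label{john}
\sum_l\mu_lg_l=0,\qquad\sum_l\mu_lg_lg_l^T=I .
\end{equation}
In particular, $S$ has at least three points.

By a \emph{gap} of a closed subset of the circle we mean a connected component of its complement. Since $K$ is not the disc, $S$ has a gap. Let $f_1,f_2$ be its endpoints, and let $f_3$ be any other point of $S$. In Lemma \ref{comp} all $\varepsilon_i$ are nonnegative, because $K$ lies in the disc. By Lemma \ref{triple}, the direction of $x_3$ belongs to the gap, so $\varepsilon_3>0$. Thus the left-hand side of \eqref{cmp} is positive. The perimeter $\sum_it_ih(x_i)$ is positive too, and we conclude that $\gamma<1$. \qed

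\section{Proof of Proposition \ref{pr3} and Corollary \ref{co}}

\textbf{Part 1).} Proposition \ref{pr1} gives $\gamma\ge1/2$, with equality for a parallelogram. For the converse, note that $s\mapsto d(u,sv)$ is concave and nonnegative on $[0,\infty)$, and hence nondecreasing.

Let $\gamma=1/2$. Then there is a sequence of polygons with largest deficit $1$ whose mean side lengths tend to $2$. We apply a Carath\'eodory reduction, as in \cite{S2026}. For each polygon, maximize $\sum_l t_l\|w_l\|$ over the polytope
\begin{equation*}
t_l\ge0,\qquad\sum_lt_l=1,\qquad\sum_lt_lw_l=0 .
\end{equation*}
The maximum $P$ is at least the mean side length. It is attained at a vertex, which is supported on three sides $x,y,z$ with some weights $p\ge q\ge r\ge0$. The vectors $X=px$, $Y=qy$, $Z=rz$ form a triangle of perimeter $P$, so
\begin{equation*}
P=d(X,Y)+d(X,Z)+d(Y,Z)\le2p+q\le1+p .
\end{equation*}
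Thus $P\to2$, $p\to1$ and $q\to0$. By monotonicity, $d(Y,Z)\le q$, and eventually $d(X,2Y)\le1$ and $d(X,2Z)\le1$.

Pass to a limit of these triangles along a subsequence. The limit has perimeter $2$ and $d(Y,Z)=0$, so $\|Y+Z\|=\|Y\|+\|Z\|=1$. The other two inequalities become $\|Y-Z\|\ge2\max(\|Y\|,\|Z\|)$. Hence $u=2Y$ and $v=2Z$ are unit vectors with $\|u\pm v\|=2$, and the unit ball is the parallelogram with vertices $\pm u,\pm v$.

\medskip

\textbf{Part 2).} Put $\kappa=1-\gamma$. By Proposition \ref{pr2}, we may assume that $\kappa>0$. We repeat the argument of the previous section on successively smaller arcs.

The minimal ellipse of $K=-K$ is centered at the origin, and we again take it to be the unit disc. For $0\le e<1$, let $S_e$ be the set of Euclidean unit vectors $f$ with $(1-e)f\in K$. These sets are closed and symmetric, and they increase with $e$. By \eqref{john}, for each unit vector $u$ some $g_l$ satisfies $(g_l,u)^2\ge1/2$. So the gaps of $S_0$ have length at most $\pi/2$, and $D\le\sqrt2$.

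We claim that the middle third of any gap of $S_e$, of length $\varphi$, contains a point $u$ with
\begin{equation}\label{step}
h(u)\ge1-e-4\varphi(\kappa+3e).
\end{equation}

Let $f_1,f_2$ be the endpoints of the gap, put $f_3=-f_1$, and use the construction of Lemma \ref{triple}. From \eqref{tr1} and $a_i+a_j-2=2R_k$ we get
\begin{equation}\label{dir}
2(1-2t_k)\,x_k=t_jR_if_i+t_iR_jf_j .
\end{equation}
For $k=2$ the right-hand side is parallel to $f_1$, while $x_2$ is not. Hence $t_2=t_1+t_3=1/2$. Since $s_3=\sin(\varphi/2)\le\cos(\varphi/2)=s_1$, equation \eqref{root} gives $R_3\le R_1$, that is, $a_1\le a_3$. Therefore
\begin{equation*}
2=a_2<a_1\le4\le a_3,\qquad R_1=\frac{a_3}2,\quad R_2=\frac{a_1+a_3-2}2,\quad R_3=\frac{a_1}2 .
\end{equation*}
By \eqref{RR}, $\sin^2(\varphi/2)=(R_3+1)/(R_1R_2)\ge4/a_3^2$. So $|x_3|\ge a_3/4\ge1/\varphi$.

Put $u=x_3/|x_3|$. By \eqref{dir} with $k=3$, this vector is a positive multiple of $f_1+\lambda f_2$, where $\lambda=1-4t_1t_3\in[3/4,1)$. Its angles $\psi_1,\psi_2$ with $f_1,f_2$ thus satisfy $\sin\psi_1=\lambda\sin\psi_2$. As $\varphi\le\pi/2$, we obtain
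\begin{equation*}
\frac\varphi2\ge\psi_1\ge\frac34\sin\frac\varphi2\ge\frac\varphi3 ,
\end{equation*}
so $u$ lies in the middle third of the gap.

Apply Lemma \ref{comp} to the body $K/\rho$, where $\rho=1-e$. This body has the same $\gamma$, and $\varepsilon_i=|x_i|-h(x_i)/\rho\ge-e|x_i|/\rho$. If $\varepsilon_3<0$, then \eqref{step} is clear, so let $\varepsilon_3\ge0$. For $i=1,2$ the ratios $(a_i-1)/(a_j-1)$ are at most $3$, so these two terms of \eqref{cmp} add up to at least $-3e/\rho$. The third term is at least $t_3(a_3-1)\varepsilon_3/3\ge\varepsilon_3/4$. The right-hand side is at most $\kappa/\rho$. Hence
\begin{equation*}
\rho|x_3|-h(x_3)=\rho\varepsilon_3\le4(\kappa+3e),
\end{equation*}
and division by $|x_3|\ge1/\varphi$ proves \eqref{step}.

Now define
\begin{equation*}
\varphi_m=\frac\pi2\Bigl(\frac56\Bigr)^m,\qquad e_0=0,\qquad e_{m+1}=e_m+4\varphi_m(\kappa+3e_m).
\end{equation*}
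Since $\kappa+3e_{m+1}=(1+12\varphi_m)(\kappa+3e_m)$, all $e_m$ are at most $C\kappa$, where $C=\prod_{m\ge0}(1+12\varphi_m)$ is a finite absolute constant. We will show that
\begin{equation}\label{bm}
1/D\ge1-10C\kappa .
\end{equation}
We may assume that $C\kappa<1$, and put $\omega=\arccos(1-C\kappa)$.

Suppose that the gaps of $S_{e_m}$ have length at most $\varphi_m$, and that $\varphi_m\ge6\omega$. Consider a gap longer than $\varphi_{m+1}\ge5\omega$. By \eqref{step}, there are a point $u$ in its middle third and $f\in K$ with $(f,u)\ge1-e_{m+1}$. Then $f/|f|\in S_{e_{m+1}}$, and since $|f|\le1$, the angle between $f$ and $u$ is at most $\omega$. So $f/|f|$ divides the gap into arcs of length at most $\frac23\varphi_m+\omega\le\varphi_{m+1}$. Thus all the gaps of $S_{e_{m+1}}$ have length at most $\varphi_{m+1}$.

Let $m$ be the first index with $\varphi_m<6\omega$. By induction, every unit vector $u$ is within the angle $\varphi_m/2$ of $S_{e_m}$. Also $1-\cos(\varphi_m/2)\le9(1-\cos(\varphi_m/6))\le9C\kappa$. Hence
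\begin{equation*}
1\ge h(u)\ge(1-C\kappa)\cos(\varphi_m/2)\ge1-10C\kappa .
\end{equation*}
This proves \eqref{bm}. Since $D\le\sqrt2$, part 2) follows with $c=1/(10\sqrt2\,C)$.

To see that the order is optimal, let $v_1,v_2$ be an orthonormal basis and take $\|w\|=|w|+s|(v_1,w)|$ with a small $s>0$. Deficits are at least the Euclidean ones, and perimeters are at most $1+s$ times the Euclidean ones. So \eqref{eucl} gives $1-\gamma\le s$. On the other hand, the parallelogram law yields
\begin{equation*}
D^2\ge\frac{\|v_1+v_2\|^2+\|v_1-v_2\|^2}{2\|v_1\|^2+2\|v_2\|^2}=1+(\sqrt2-1)s+O(s^2).
\end{equation*}
Thus $1-\gamma=O(D-1)$ for these norms, while $1<D\le1+s$.

\medskip

\textbf{Part 3).} We use the following theorem of Alonso and Ben\'itez \cite{AB1988}, which builds on \cite{No1960}. Suppose that $0<\epsilon<2$ and that $\epsilon/2$ is not the cosine of a rational multiple of $\pi$. If in a normed plane all unit vectors $v_1,v_2$ with $\|v_1-v_2\|=\epsilon$ satisfy $\|v_1+v_2\|^2\le4-\epsilon^2$, then the plane is Euclidean.

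The value $\epsilon=6/5$ is admissible, since it is not an algebraic integer. So if $D>1$, there are unit vectors with $\|v_1-v_2\|=6/5$ and $\|v_1+v_2\|>8/5$. The vectors $x=\frac52(v_1-v_2)$ and $u=\frac52(v_1+v_2)$ satisfy
\begin{equation*}
\|x\|=3,\qquad\|u\|>4,\qquad\|u\pm x\|=5 .
\end{equation*}
For $\tau>1$ consider the quadrilateral
\begin{equation*}
\tau x,\quad\tau x,\quad u-\tau x,\quad-u-\tau x .
\end{equation*}
The function $M(\tau)=\|u-\tau x\|+\|u+\tau x\|$ is even and convex, so $M(\tau)\ge M(1)=10$. Hence the perimeter $6\tau+M(\tau)$ exceeds $16$.

By the triangle inequality, $M(\tau)\le10+6(\tau-1)$, so the deficit $M(\tau)-6\tau$ of the last two sides is at most $4$. The first two sides have zero deficit, and the remaining deficits tend to $8-\|u\|<4$ as $\tau\to1$. For $\tau$ close to $1$, the largest deficit is therefore less than a quarter of the perimeter, and $\delta_4<1/2$. Cutting each side into $m$ equal parts gives $\delta_{4m}\le\delta_4/m<2/(4m)$. \qed

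\medskip

\textbf{Proof of Corollary \ref{co}.} In the Euclidean plane the inequality is \eqref{eucl}. Conversely, suppose that it holds for all quadrilaterals. By part 3), every two-dimensional subspace is Euclidean. So the norm satisfies the parallelogram law and comes from an inner product. If the dimension were at least $3$, the space would contain a Euclidean copy of the tetrahedral quadrilateral \eqref{tetra} (cf. \cite{N2024,N2026c}). Its perimeter is $4\sqrt3$ and all its deficits equal $2\sqrt3-2<\sqrt3$, a contradiction. \qed

\end{document}
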